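# Proof Search with a Judge That Only Compares

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a proof-search harness need to know how hard a decomposition is, or only which of two decompositions is easier? In the stochastic model of LLM-assisted problem solving, unguided search has an unbounded competitive ratio, while exact cost estimates give ratio $H+1$ on instances of height $H$.

We replace the estimates by a judge that compares alternatives. The optimal competitive ratio turns out to be $\exp(\widetilde\Theta(H^{1/3}))$. Our algorithm achieves this even if the judge charges for each query and errs a third of the time. The lower bound holds even if the judge is free and always right. Comparisons therefore suffice for a guarantee subexponential in the height, but not for a polynomial one.

## 1 Introduction

What must a model know about difficulty in order to direct its own search? Anonymous (2026) studies a harness that samples decompositions of a statement, chooses one, and recursively proves its parts. That paper shows that some guidance is necessary. Given cost estimates accurate within a factor $\alpha$, its algorithm is $(H+1)\alpha^{2H}$-competitive.

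The estimates serve two purposes in that algorithm. They identify the best decomposition seen so far, and they decide when to stop sampling. We ask what happens when only the first service is available. This is the situation of a harness that uses an LLM as a pairwise judge, or a score that is correctly ordered but uncalibrated.

Such a harness can learn that a decomposition is expensive only by working on it. If it then samples again and switches, it loses that work. The lost work already includes the losses at lower levels, so the losses multiply.

**Our Contribution.** Let $C(H)$ be the optimal competitive ratio with comparisons alone. We prove

$$\Omega\big((H/\log H)^{1/3}\big)\ \le\ \log C(H)\ \le\ O\big(H^{1/3}\log^{2/3}H\big).$$

The upper bound does not depend on the number of decompositions, their sizes, or the success probabilities.

The cube root has an informal explanation. Spacing restarts by a factor $e^L$ costs a factor $e^{O(L)}$ in extra sampling, and a randomly timed restart wastes about a $1/L$ fraction of the work. Paying this at every level would give $\exp(L+H/L)$, at best $\exp(\Theta(\sqrt H))$. However, small random pilot runs can measure shallow work before it is done. Only work hidden about $L$ levels down is then at risk, which gives $\exp(L+H/L^2)$. The lower bound shows that work can indeed be hidden in this way.

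We also show that a rough sense of scale is all that a perfect judge lacks. Together with $\alpha$-accurate estimates, it gives ratio $1+\alpha^2H$.

## 2 Related Work

### 2.1 Guided Proof Search

The model, the benchmark, and the characterization of the optimum are due to Anonymous (2026), building on Weitzman (1979). That paper is the closest to ours. Its assumption is incomparable with ours: approximate estimates can persistently misorder similar routes, while comparisons carry no scale.

Among practical systems, Quarry (Zhang et al., 2026) ranks a fixed number of decompositions and recurses on the best. LEVER (Jain et al., 2026) uses numerical values to decide when to draw again. Zhu & Lu (2026) bound the effect of numerical reward errors on inference-time sampling. We know of no earlier competitive analysis of recursive search guided by comparisons.

### 2.2 Ordinal Selection, Restarts, and Size Estimation

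Ordinal information has been studied in secretary problems (Hoefer & Kodric, 2017; Gravin et al., 2023), where choosing an option does not start another search. Luby et al. (1993) analyze restarts of a black-box algorithm, and Jäger et al. (2022) use randomized geometric restarts in scheduling. Our concern is the compounding of nested restarts.

Several of our tools are borrowed. The tournament in Lemma 4.1 follows Feige et al. (1994). Estimating a search by random probes goes back to Knuth (1975), and using observations to time restarts appears in Kautz et al. (2002). Our lower bound uses size-biasing (Lyons et al., 1995) and a fair-price inequality in the spirit of Weber (1992). Hiding one key task in each layer is familiar from non-clairvoyant scheduling; see Agrawal et al. (2026).

## 3 Preliminaries and Problem Formulation

### 3.1 Stochastic Decomposers

An algorithm must certify a target statement $r$. Three unit-cost operations are available at a revealed statement $a$:

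1. A **direct attempt** certifies $a$ with probability $q_a$.
2. A **decomposition call** reveals a finite set of assumptions $A\sim Q_a$.
3. A **conditional attempt** on a revealed $A$ succeeds with probability $q_{a,A}$. After a success, $a$ is certified as soon as all of $A$ is.

Outcomes are independent, and the algorithm knows none of the probabilities. Distinct decompositions share no statements or proofs. A statement is *terminal* if its decomposer always returns $\emptyset$. The *height* is the largest number of initially uncertified statements on a chain of nested subproblems.

**The Benchmark.** Let $V(a)$ be the optimal expected cost for an oracle that knows all the probabilities, and let $\mathrm{OPT}=V(r)$. An algorithm is $C$-competitive if its expected cost is at most $C\cdot\mathrm{OPT}$.

A *route* at $a$ is a decomposition $A$ or the direct proof, written $\emptyset$. With $q_{a,\emptyset}=q_a$, its cost is

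$$X_a(A)=\frac1{q_{a,A}}+\sum_{b\in A}V(b).$$

As in the original model, sampled routes are assumed to have finite cost.

**Fact 3.1** (Anonymous, 2026, Theorem 5.2 and Lemma C.1). *For an uncertified $a$, let $\rho_a$ solve $\mathbb E_{A\sim Q_a}(\rho_a-X_a(A))^+=1$. Then $V(a)=\min\{1/q_a,\rho_a\}$. If the first sample of cost at most $\rho_a$ has index $N$ and cost $Y$, then $\mathbb E[N+Y]=\rho_a$.*

### 3.2 Judges

A judge compares two revealed routes of the same statement.

- A **perfect judge** is free. It answers according to a fixed total order in which costs are nondecreasing.
- A **noisy judge** costs one unit per query. If the two costs differ, it names the cheaper route with probability at least $2/3$, independently across queries.

**Example 3.2** (Order without scale). Suppose direct proof is impossible. The decomposer returns a route of cost $1$ with probability $1/100$, and otherwise returns a route $A$. If $A$ costs $2$, the oracle accepts it. If $A$ costs $10^6$, the oracle waits for the rare route. A perfect judge gives the same answers in both cases.

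## 4 Search by Comparison

### 4.1 Selecting a Route

Call a route at $a$ *good* if its cost is at most $V(a)$, and *bad* otherwise.

**Lemma 4.1** (Selection). *With a noisy judge, there is a procedure $\mathrm{Select}(a,n)$ that uses $O(n)$ operations and returns a bad route with probability at most $V(a)/n$.*

The proof is in Appendix A.1. What remains is to choose $n$ without knowing $V(a)$.

### 4.2 Piloted Restarts

We use *time* to mean the number of proof attempts, including those in nested calls. Decomposition calls and judge queries are accounted for separately. For a height bound $H\ge2$, set

$$L=1+\big\lceil (H/\ln H)^{1/3}\big\rceil,\qquad \varepsilon=\frac1{125L^2H},\qquad \gamma=\varepsilon^{-(5L+5)}.$$

The procedure $\mathrm{Run}(a,j)$ performs $\mathrm{Trial}(a,0),\dots,\mathrm{Trial}(a,j)$, stopping once $a$ is certified. $\mathrm{Trial}(a,0)$ is one direct attempt. The algorithm is $\mathrm{Run}(r,\infty)$.

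> **Piloted restarts: $\mathrm{Trial}(a,j)$ for $j\ge1$**
>
> Put $\beta_i=\gamma^{j-1}\varepsilon^{-4i}$. To *expand* a statement $u$, call $\mathrm{Select}(u,\gamma^{j+1})$. Add the route's direct or conditional proof action to a postponed list $P$, and add its uncertified assumptions to the next level.
>
> (1) **Start.** Expand $a$ to form level $S_1$.
>
> (2) **Descend.** For $i=1,\dots,L$:
>
> - *Pilot.* Mark each $b\in S_i$ independently with probability $\varepsilon$. Call $\mathrm{Run}(b,j-1)$ on the marked statements in turn. Abandon the trial if, after a call, their total time exceeds $\beta_i$.
> - *Remainder.* Do the same for the unmarked statements, with limit $\beta_i/\varepsilon^2$.
> - *Next level.* Expand every $b\in S_i$ that is still uncertified, forming $S_{i+1}$.
>
> (3) **Finish.** Draw $U$ uniformly from $(0,1)$ and put $D=\beta_{L+1}\max\{U,\varepsilon\}^{-L}$. Call $\mathrm{Run}(b,\infty)$ for each $b\in S_{L+1}$, and repeat each action in $P$ until it has succeeded. If this is unfinished after time $\lfloor D\rfloor$, interrupt it and abandon the trial.

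**Theorem 4.2** (Upper bound). *With a noisy judge, piloted restarts has expected cost at most*

$$\exp\!\big(O(H^{1/3}\log^{2/3}H)\big)\cdot\mathrm{OPT}$$

*on instances of height at most $H$. The same bound can be achieved without knowing $H$.*

Abandoning a trial in step (2) wastes very little in expectation, because the pilots detect expensive levels early. The deadline in step (3) loses a factor $1+O(1/L)$, but this factor compounds only once per $L$ levels. Appendix A gives the proof.

## 5 The Limits of Comparison

**Theorem 5.1** (Lower bound). *Even with a perfect judge, every randomized algorithm has competitive ratio*

$$\exp\!\big(\Omega((H/\log H)^{1/3})\big)$$

*on instances of height at most $H$.*

The construction gives a statement a common route and a rare route. Each leads to a sequence of batches of subproblems. The batch sizes double up to $n$ times, and a batch can be found only by working through much of the preceding one. Usually the two routes cost almost the same, but occasionally the common route fails at its very end. The judge always prefers the rare route, so its answers reveal nothing.

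An algorithm can pay for the rare route at once, or switch later and repeat its work. Either choice loses a factor $1+\Omega(1/n)$, as long as the ratio accumulated so far is below $2^{n/2}$. The construction adds height $O(n\log n)$, and we nest it $O(n^2)$ times. Appendix B gives the proof.

**Corollary 5.2.** *For both kinds of judge, the optimal competitive ratio is $\exp(\widetilde\Theta(H^{1/3}))$.*

## 6 Adding a Rough Scale

Suppose each revealed route, including direct proof, also has an estimate $\widehat X\in[X/\alpha,\alpha X]$, where $\alpha$ is known. We modify the stopping rule of Anonymous (2026) so that the judge chooses the route and the estimates only decide when to stop.

After $t\ge0$ samples, consider the judge's favorite route. If its estimate satisfies $\alpha\widehat X\le t+1$, complete it recursively. Otherwise sample again.

**Proposition 6.1.** *With a perfect judge, this algorithm is $(1+\alpha^2H)$-competitive.*

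Thus even estimates that are off by a factor polynomial in $H$ restore a polynomial ratio. The proof is in Appendix C.

## 7 Conclusion

Knowing which decomposition is easier is enough to make proof search competitive. Not knowing the scale costs $\exp(\widetilde\Theta(H^{1/3}))$, and independent errors by the judge do not change this rate.

A factor $O(\log H)$ remains between our two exponents. The constants are not optimized, and the hard instances are very wide. It would be interesting to determine the ratio for decompositions of bounded size, and for judges that cannot distinguish nearly equal costs.

## AI Declaration

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

# Appendix

## A Proofs for Search by Comparison

### A.1 Proof of Lemma 4.1

*Proof.* If direct proof is bad, then $V(a)=\rho_a$, and $1=\mathbb E(\rho_a-X_a(A))^+\le V(a)\Pr[A\text{ is good}]$.

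Take a power of two $N\in[4n,8n)$ and draw $N$ independent entrants. Each is the direct route with probability $1/2$, and a fresh sample otherwise. Whether or not direct proof is good, an entrant is good with probability at least $1/(2V(a))$.

Play a knockout tournament. Decide each match in round $l\ge1$ by a majority of $O(l)$ queries, so that a bad route beats a good one with probability at most $e_l=2^{-l-1}$. The total cost is $O(N\sum_l l2^{-l})=O(n)$.

Let $o_l$ be the odds that a winner of round $l$ is good. The two players in a match are independent, so

$$o_l\ge\frac{o_{l-1}^2+2(1-e_l)o_{l-1}}{1+2e_lo_{l-1}}\ge2(1-e_l)\,o_{l-1}.$$

The second inequality reduces to $4e_l(1-e_l)\le1$. Since $\prod_l(1-e_l)\ge1/2$, the final odds are at least $N/(4V(a))\ge n/V(a)$. ∎

### A.2 Time Limits and the Random Deadline

We first check, by induction on $j$, that $\mathrm{Run}(a,j)$ takes time at most $\gamma^j$. In trial $j\ge1$, level $i$ takes time at most $\beta_i+\beta_i/\varepsilon^2+2\gamma^{j-1}\le2\beta_i/\varepsilon^2$. Therefore

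$$\text{the levels before level } i \text{ take total time at most }\varepsilon\beta_i\qquad(1\le i\le L+1).\tag{A.1}$$

The whole trial takes time at most $2\beta_{L+1}\varepsilon^{-L}=2\varepsilon\gamma^j$. Adding $\gamma^{j-1}$ for the earlier trials gives at most $\gamma^j$.

Write $\eta=1/L$.

**Lemma A.1.** *If $Y\ge0$ is independent of $D$ and $\mathbb EY\le\mu$, then*

$$\mathbb E\min\{Y,D\}\le\frac{\mu}{1-\eta}\big(\Pr[Y\le D]+\varepsilon\big).$$

*Proof.* Let $D_0=\beta_{L+1}U^{-L}\ge D$, and let $G(y)=\Pr[D_0\ge y]=\min\{1,(\beta_{L+1}/y)^\eta\}$. Since $y^\eta G(y)$ is nondecreasing,

$$\mathbb E\min\{y,D_0\}=\int_0^yG(x)\,dx\le G(y)\int_0^y(y/x)^\eta dx=\frac{yG(y)}{1-\eta}.$$

Since $G$ is nonincreasing, Chebyshev's association inequality gives $\mathbb E[YG(Y)]\le\mu\,\mathbb EG(Y)=\mu\Pr[Y\le D_0]$. Finally, $\Pr[D\ne D_0]=\varepsilon$. ∎

### A.3 The Cost of a Run

Put $\delta=50L\varepsilon$, so that $(L+3)\delta\le1/H$. Define

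$$R_h=\varepsilon^{-1}(1+1/H)^h(1-\eta)^{-\lceil h/L\rceil}.$$

A call *succeeds* if its statement is certified when it returns.

**Lemma A.2.** *Let $a$ have height at most $h$, and let $0\le j\le\infty$. Conditional on any earlier history, an uninterrupted call $\mathrm{Run}(a,j)$ satisfies*

$$\mathbb E[\text{time}]\le R_hV(a)\big(\Pr[\text{success}]+\delta\big).$$

*Proof.* We use induction on $h$. A certified statement takes no time, so assume that $a$ is uncertified. Put $W=R_hV(a)\ge1/\varepsilon$. The main task is to show that every trial at $a$, conditional on the history before it, satisfies

$$\mathbb E[\text{time}]\le W\Pr[\text{success}]+\delta W/5.\tag{A.2}$$

This holds for trial $0$ because $\delta W/5\ge1$. Consider a trial with index $j\ge1$.

**Removing bad routes.** The trial itself makes at most $L+1$ batches of expansions. For the analysis, *clip* the trial immediately after the first batch that selects a bad route. Until then, whenever a level $S_i$ has been formed, goodness of the selected routes gives

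$$\sum_{\substack{b\text{ whose call succeeded}\\\text{at a level before }i}}V(b)\ +\ \sum_{\text{actions in }P}\frac1q\ +\ \sum_{b\in S_i}V(b)\ \le\ V(a).\tag{A.3}$$

Here $q$ is the success probability of the action. By Lemma 4.1 and (A.3), each batch causes clipping with conditional probability at most $V(a)/\gamma^{j+1}$. Clipping therefore removes expected time at most $\gamma^j(L+1)V(a)/\gamma^{j+1}\le\varepsilon W$. We now study the clipped trial.

**Replacing time by bounded charges.** Condition on the history when $S_i$ is formed. For every $b\in S_i$, draw in advance the time $t_b$ and success indicator $s_b$ of $\mathrm{Run}(b,j-1)$. These pairs are independent of each other and of the marks, because the subtrees are disjoint.

By induction, there is $\kappa_b\in[0,1]$, determined by the history, such that

$$c_b=\kappa_bR_{h-1}V(b)(s_b+\delta)$$

has the same conditional mean as $t_b$. Charge $c_b$ if the call is made. Whether it is made does not depend on its own outcome, so the expected charge of the level equals its expected time.

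For step (3), let $Y$ be the time needed without the deadline. By induction, its conditional mean is at most

$$\mu=(1+\delta)R_{(h-L)^+}\Big(\sum_{P}\frac1q+\sum_{b\in S_{L+1}}V(b)\Big).$$

By Lemma A.1, a charge $\kappa\mu(\mathbf 1\{Y\le D\}+\varepsilon)/(1-\eta)$, for a suitable $\kappa\in[0,1]$, has the same conditional mean as the time of this step.

Both $R_{h-1}$ and $R_{(h-L)^+}/(1-\eta)$ are at most $R_h/(1+1/H)$. Also $(1+\delta)(1+\varepsilon)\le1+3\delta$. By (A.3), the total charge is always at most

$$\frac{R_h}{1+1/H}\big(1+(L+3)\delta\big)V(a)\le W.$$

The same estimates give $\mu/(1-\eta)\le W$, and show that $\sum_{b\in S_i}t_b$ has conditional mean at most $W$.

**Charges in unfinished trials.** Trials that finish step (3) contribute at most $W\Pr[\text{success}]$ to the expected charge. There are four other ways to end.

- *Clipping.* The charge made before a given batch has mean at most $\gamma^j$. The batch then causes clipping with conditional probability at most $V(a)/\gamma^{j+1}$. All batches together contribute at most $\varepsilon W$.

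- *The pilot at level $i$.* By Markov's inequality, this has conditional probability at most $W/\beta_i$. By (A.1), the charge from earlier levels has mean at most $\varepsilon\beta_i$, so it contributes at most $\varepsilon W$. The marked statements have expected total charge at most $\varepsilon W$. The contribution is at most $2\varepsilon W$.

- *The remainder at level $i$.* This requires $\sigma=\sum_{b\in S_i}t_b>\beta_i/\varepsilon^2$, while the marked times sum to at most $\beta_i$. Given all the $t_b$, the marked sum has mean $\varepsilon\sigma\ge2\beta_i$. Its variance is at most $\varepsilon\beta_i\sigma$, since $t_b\le\gamma^{j-1}\le\beta_i$. Chebyshev's inequality bounds the probability by $4\beta_i/(\varepsilon\sigma)\le4\varepsilon$. The contribution is at most $4\varepsilon W$.

- *The deadline.* This has conditional probability at most $W/\beta_{L+1}$. By (A.1), the earlier charges contribute at most $\varepsilon W$. The charge of step (3) on this event is at most $\varepsilon W$.

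Including the time removed by clipping, these terms total at most $(6L+4)\varepsilon W\le\delta W/5$. This proves (A.2).

**Summing over trials.** Trial $j\ge1$ fails only if it is clipped, or $\sum_{b\in S_i}t_b>\beta_i$ at some level, or $Y>\beta_{L+1}$. By the clipping bound and Markov's inequality, its failure probability is at most $3W/\beta_1=3\varepsilon^4W/\gamma^{j-1}$.

Let $j^*$ be the least index with $\gamma^{j^*}\ge\delta W/5$. Each trial after $j^*$ fails with conditional probability at most $1/2$. Hence at most three trials of index at least $j^*$ are performed in expectation, and their error terms in (A.2) total at most $3\delta W/5$. The trials before $j^*$ take total time at most $\delta W/5$. The success terms sum to at most $W$ times the success probability of the run. ∎

### A.4 Proof of Theorem 4.2

*Proof.* By Lemma A.2, the expected time is at most $2R_H\,\mathrm{OPT}$. It remains to count the operations of $\mathrm{Select}$.

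An expansion of $u$ in a trial of index $j$ costs $O(\gamma^{j+1})$. Assign it to the unsuccessful $\mathrm{Trial}(u,j-1)$ that led to it. That trial took time at least $\gamma^{j-2}$, and no trial is assigned two expansions. Nested trials concern strictly deeper statements, so each attempt lies in at most $H$ trials. The total cost is therefore $O(H\gamma^3)$ times the total time.

The logarithm of the competitive ratio is at most

$$\log\big(O(H\gamma^3R_H)\big)=O\big(L\log(LH)+H/L^2\big)=O\big(H^{1/3}\log^{2/3}H\big).$$

If $H$ is unknown, try $H'=2,3,\dots$ in turn. Give the target depth $1$, and move to the next guess just before operating on any statement at depth $H'$. Until then, the run is unchanged if each such statement $b$ is replaced by a terminal statement with success probability $1/V(b)$. The modified instance has the same optimum and height at most $H'$, so the bound applies to this guess. The guess $H+1$ is never abandoned, and summing over guesses loses a factor at most $H$. ∎

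## B Proof of Theorem 5.1

We first allow sampled routes of infinite cost, and remove them in Appendix B.4. All instances here are finite. Values are defined by the recursion in Fact 3.1, with $\rho_a=\infty$ if every sampled route has infinite cost.

A route or statement of infinite cost is *dead*. Equivalently, it cannot be completed using actions of positive probability. To *disable* a statement is to set its direct success probability to zero. Statements are named by their positions in the tree, so their names carry no hidden information.

### B.1 Jobs

A *strategy* operates on an instance, may consult the judge, and may stop at any time.

**Definition B.1.** A *job* is a finitely supported random triple $(I,Z,w)$. Here $I$ is an instance of finite value with a perfect judge, $Z$ is a set of its statements, and $w>0$ is a weight. A strategy knows the distribution but observes only the results of its operations and queries. It *touches* the job if it makes a direct attempt at a member of $Z$. We require:

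- **(J1)** Disabling $Z$ makes the root dead and leaves the judge's orders consistent with the costs.
- **(J2)** Every strategy has *gain* $\mathbb E[w\mathbf 1\{\text{touch}\}-\text{cost}]\le0$.

The *ratio* of the job is $\mathbb Ew/\mathbb EV(I)$.

A terminal statement with success probability $1$, with $Z$ consisting of that statement and $w=1$, is a job of ratio $1$. Put $c=1/3200$.

**Lemma B.2** (Amplification). *Let $n$ be sufficiently large and let $s=\lceil2\log_2n\rceil$. Given a job of height at most $h$ and ratio $R\le2^{n/2}$, there is a job of height at most $h+(n+1)s+3$ and ratio at least $R(1+c/(4n))$.*

We prove this in the next two subsections.

### B.2 The Construction

Write $\omega=\mathbb Ew$ and $v=\mathbb EV(I)$ for the given job. Let $k$ be a large integer, and put $K=sk\omega$. In Appendices B.2 and B.3, asymptotic notation refers to $k\to\infty$ with $n$ and the given job fixed. Unless specified otherwise, new conditional actions have probability $1$ and new direct actions have probability $0$.

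**Stages.** A *stage* of size $m$ is a route whose assumptions are the roots of $m$ jobs. One uniformly random position holds the *needle*. The other positions hold independent copies of the given job, called *ordinary*. The needle is drawn independently from the job's distribution reweighted by $w/\omega$.

Disable the needle's set $Z$, and give its root one additional route, called the *door*. Its decomposer returns the door with probability $k^{-1/2}$, and otherwise behaves as before. The judge ranks the door first, which is valid because the other routes are dead by (J1). The cost of the stage is

$$1+\sum_{b\text{ ordinary}}V(b)+\sqrt k+(\text{cost of the door}).\tag{B.1}$$

**Ladders.** Draw $J\in\{0,\dots,n\}$ with $\Pr[J\ge i]=2^{-i}$. A *ladder* is a sequence of stages, each of which is the door of the preceding one. It has *floors* $0,\dots,J$, where floor $i$ consists of $s$ consecutive stages of size $2^ik$. The last door contains one terminal statement, called the *end*.

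Build a *rare* and a *common* ladder, independently given $J$. The rare end has success probability $1$, and the common end has success probability $k^{-2/3}$. If $J=n$, disable the common end. If $J<n$ and the common ladder is cheaper than the rare one, also disable the common end. Call this last event a *repair*.

**The top.** A statement $f$ returns the first stage of the rare ladder with probability $1/K$, and that of the common ladder otherwise. The order "rare, common, direct" is always valid at $f$.

An *entry stage* of size $k$ has door $\{f\}$. The new root returns the entry stage with probability $1/(\Gamma+1)$, and $\emptyset$ otherwise. The judge ranks the entry stage first. The number $\Gamma$ is defined below.

**The new weight and set.** Put

$$w'=K\sum_{i=0}^J2^i+cK2^n\,\mathbf 1\{J=n\}.$$

Choose floor $i\le J$ with probability $2^iK/w'$. Independently in each ladder, pick an ordinary job of that floor with probability proportional to its weight. Let $Z'$ be the union of the two jobs' sets. With the remaining probability, which is positive only when $J=n$, let $Z'$ consist of the rare end.

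After $Z'$ is disabled, both ladders are dead, and hence so is the root. Inside the chosen jobs, the orders remain valid by (J1). Any other statement whose route costs change now has only dead routes. Thus the new triple satisfies (J1).

Let $\Gamma\ge0$ be the supremum of the gain, with respect to $(Z',w')$, over strategies that receive the entry stage for free. A strategy starting at the root spends $(\Gamma+1)\Pr[\text{entry stage revealed}]$ calls in expectation looking for that stage. These calls reveal nothing else, so its gain is at most zero. This proves (J2).

**The ratio.** Appendix B.3 shows that $\Gamma=o(k)$.

Given $J<n$, and before any repair, the common ladder's cost minus the rare ladder's cost has mean $k^{2/3}-1$ and variance $O(k)$. A repair therefore has probability $O(k^{-1/3})$.

The oracle can use the common ladder unless it is dead, and otherwise pay $K$ in expectation to find the rare one. By (B.1), the new instance $I'$ satisfies

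$$\mathbb EV(I')\le kv+(n+1)skv+2^{-n}K+o(k)=skv\Big(n+1+\frac1s+R2^{-n}+o(1)\Big).$$

For large $n$, and then large $k$, this is at most $skv(n+1+c/2)$. On the other hand, $\mathbb Ew'=sk\omega(n+1+c)$. The new ratio is therefore at least $R(1+c/(4n))$. A ladder has at most $(n+1)s$ stages, which gives the height bound.

### B.3 Bounding the Gain

We prove $\Gamma=o(k)$. All error terms below are uniform over strategies.

First consider an *idealized game* with two changes. There are no repairs, and a needle's decomposer does not return the door until the needle has been touched. The judge's answers stay the same. A stage is *opened* when its needle is touched, and a floor is *completed* when all its stages are opened.

Draw in advance the strategy's coins and an outcome stream for every operation. We use the following two properties.

> $(*)$ Given $J$ and the ordered lists of unmodified jobs in all stages, the needle positions are independent. Within a stage, position $b$ has probability proportional to $w_b$.
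>
> $(**)$ Until a stage is opened, the run agrees with the run in which that stage has no needle.

The first is Bayes' rule. The second holds because disabling $Z$ changes nothing observable before a touch.

**Step 1: Accounting.** Let $x_i$ and $y_i$ be the fractions of the ordinary weight of floor $i$ that are touched in the common and rare ladders, respectively. Let $\pi$ be the probability of attempting the rare end, given $J=n$. By the definition of $Z'$,

$$\mathbb E[w'\mathbf 1\{\text{touch}\}]=\mathbb E\sum_{i\le J}2^iK(x_i+y_i-x_iy_i)+cK\pi.$$

Given $J$ and the needle positions, each ordinary job is independent of the rest of the game. By (J2), the expected cost spent on ordinary jobs is at least their expected touched weight. The ordinary weight of floor $i$ differs from $2^iK$ by $O(\sqrt k)$ in expectation. Calls at $f$ have expected cost at least $K\Pr[\text{rare ladder revealed}]$.

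Let $e$ be the ordinary weight touched in the entry stage. It follows that

$$\text{gain}\le cK\pi-\mathbb Ee-\mathbb E\Delta+o(k),\qquad \Delta=K\mathbf 1\{\text{rare ladder revealed}\}+\sum_{i\le J}2^iKx_iy_i.\tag{B.2}$$

**Step 2: The entry stage.** Let $\pi_0$ be the probability of opening the entry stage. This event is independent of $J$.

Fix the stage's list of jobs, of total weight $\sigma$, and all coins. Suppose the run without a needle touches jobs of weights $w_1,w_2,\dots$ in this order, with total $t$. By $(*)$ and $(**)$, the stage is opened with probability $t/\sigma$. The expected touched weight is at least

$$\sum_lw_l\Big(1-\frac{w_1+\dots+w_{l-1}}\sigma\Big)\ge t-\frac{t^2}{2\sigma}\ge\frac t2.$$

The needle itself has weight $O(1)$, and $\mathbb E|\sigma-k\omega|=O(\sqrt k)$. Therefore

$$\mathbb Ee\ge\frac{K}{2s}\pi_0-o(k).\tag{B.3}$$

**Step 3: Completing a floor takes work.** Call a stage *quick* if it is opened when its touched jobs, including the needle, carry at most $1/16$ of its weight. Call a floor *lucky* if at least half of its stages are quick.

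Take $J=n$ and fix a floor of one ladder. Condition on all lists, all coins, and all needle positions outside this floor. This determines whether the entry stage is opened. If it is not, the floor cannot be lucky.

Now expose the floor's needle positions in order. By $(*)$ and $(**)$, each stage is quick with conditional probability at most $1/16$, and later positions do not affect this event. A union bound over sets of $\lceil s/2\rceil$ stages shows that the floor is lucky with probability at most $2^s16^{-s/2}=2^{-s}$. Hence some floor is lucky with probability at most $2(n+1)2^{-s}\pi_0$.

With probability $1-o(1)$, every stage has weight within one percent of $\omega$ times its size. In that case, for large $k$, a completed floor that is not lucky has at least $1/40$ of its ordinary weight touched.

Let $\mathcal E$ be the event, for $J=n$, that the stage weights are in this range, no floor is lucky, and the rare end is attempted. Then

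$$\Pr[\mathcal E]\ge\pi-2(n+1)2^{-s}\pi_0-o(1).\tag{B.4}$$

**Step 4: Early sampling or repeated work.** Couple all values of $J$ by building both ladders through floor $n$ and then truncating them. The run for $J$ agrees with the run for $n$ until floor $J$ of either ladder is completed. Fix lists, positions, and coins in $\mathcal E$, and average $\Delta$ over $J$ alone.

Suppose the run for $n$ reveals the rare ladder before completing any floor. Then it does so for every $J$, and $\Delta\ge K$.

Otherwise, the common ladder is the first to have a completed floor. All floors of the rare ladder are eventually completed. So at some moment both ladders have exactly floors $0,\dots,i$ completed, for some $i\ge0$. At that moment $x_i,y_i\ge1/40$.

The same moment occurs in the run for every $J\ge\min\{i+1,n\}$. These values have probability at least $2^{-i-1}$. The average of $\Delta$ is therefore at least $2^{-i-1}\cdot2^iK/1600=cK$.

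The two cases give $\mathbb E\Delta\ge cK\Pr[\mathcal E]$. Combining this with (B.2)–(B.4),

$$\text{gain}\le K\pi_0\Big(2c(n+1)2^{-s}-\frac1{2s}\Big)+o(k)\le o(k),$$

where the last inequality uses $2^s\ge n^2$.

**Step 5: Returning to the real game.** A strategy with positive gain has expected cost at most $\max w'=O(k)$. Stop it after $T=\lceil k^{1.1}\rceil$ operations. By Markov's inequality, this reduces its gain by at most $O(k^2/T)=o(k)$.

Couple the real and idealized runs of the stopped strategy. They agree unless there is a repair, or a door appears before its needle is touched.

By $(*)$, each position holds the needle with conditional probability $O(1/k)$. By $(**)$, the idealized run therefore makes $O(T/k)$ decomposition calls at untouched needles in expectation. An early door has probability $O(k^{-1/2}T/k)=O(k^{-0.4})$.

Including repairs, the runs differ with probability $O(k^{-1/3})$. Their gains thus differ by $O(Tk^{-1/3})=o(k)$. This proves $\Gamma=o(k)$ and completes the proof of Lemma B.2. ∎

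### B.4 From Jobs to Competitive Ratios

*Proof of Theorem 5.1.* Start from the job of ratio $1$. After $O(n^2)$ applications of Lemma B.2, we have a job of ratio greater than $2^{n/2}$ and height $O(n^3\log n)$. Within height $H$, we may take $n=\Omega((H/\log H)^{1/3})$.

We now remove the infinite costs. Fix an instance $I$ in the support, and let $M$ exceed all its finite costs and values. We claim that every zero success probability can be raised to a value in $(0,1/M]$ so that:

- finite costs and values are unchanged;
- formerly infinite costs and values are at least $M$;
- the judge's orders remain valid.

This follows by induction on height. At each statement, process the routes in the judge's order. For a route of finite cost, apply the induction hypothesis to its children. For a dead route, first increase $M$ beyond the costs of all earlier routes, and then treat its action and its children. Its new cost is at least this larger $M$. By Fact 3.1, routes costing more than a statement's finite value do not affect that value. This proves the claim.

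Suppose an algorithm is $C$-competitive on instances with finite costs. Its first $t$ operations on $I$ and on the modified instance can be coupled to agree except with probability $t/M$. On $I$, therefore,

$$\mathbb E\min\{\text{cost},t\}\le C\,V(I)+t^2/M.$$

Letting $M\to\infty$ and then $t\to\infty$ shows that its expected cost on $I$ is at most $C\,V(I)$. In particular, it certifies the root almost surely, so by (J1) it touches the job. By (J2),

$$\mathbb Ew\le\mathbb E[\text{cost}]\le C\,\mathbb EV(I).$$

Hence $C>2^{n/2}$. ∎

## C Proof of Proposition 6.1

*Proof.* Fix an uncertified statement $a$. Let $M_t$ be the true cost of the judge's favorite after $t$ samples, and let $T$ be the number of samples taken. Stopping implies $M_T\le T+1$. Not stopping after $t$ samples implies $t+1<\alpha^2M_t$.

If $V(a)=1/q_a$, then $M_t\le V(a)$ for all $t$. Hence $M_T\le V(a)$ and $T\le\alpha^2V(a)$.

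Otherwise, take $N$ and $Y$ from Fact 3.1 on the same sample sequence. If $T<N$, then $M_T\le N$, and if $T\ge N$, then $M_T\le Y$. Moreover, $T>N$ implies $T<\alpha^2Y$. Thus $M_T\le N+Y$ and $T\le\alpha^2(N+Y)$.

In both cases, $\mathbb EM_T\le V(a)$ and $\mathbb ET\le\alpha^2V(a)$. If the algorithm has ratio $C_{h-1}\ge1$ at height $h-1$, its expected cost at height $h$ is at most

$$\mathbb ET+C_{h-1}\,\mathbb EM_T\le(\alpha^2+C_{h-1})V(a).$$

Starting from $C_0=1$ gives the result. ∎
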